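# Sharp k-point coercivity for equilibrium problems in noncompact Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Wang solved the abstract generalized vector quasi-equilibrium problem in a finite dimensional Hadamard manifold $E$ under a coercivity condition that has to be tested on every finite subset of $E$. We determine how many points must be tested. Let $h(E)$ be the least $k$ such that every compact subset of $E$ lies in the convex hull of $k$ points. When $\dim E\ge3$, testing the sets with at most $k$ points guarantees a solution if and only if $k\ge h(E)$. For each smaller $k$ we construct an upper semicontinuous bifunction, zero on the diagonal and strongly convex in its second variable, which passes all the tests and has no equilibrium. In dimension two, pairs of points always suffice. We also determine $h(E)$ for every symmetric Hadamard manifold. It is infinite if there is a non-Euclidean de Rham factor of rank one. Otherwise it is the least number of points that lie in no proper complete totally geodesic submanifold.

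**MSC:** 90C33; 47H04; 52A55; 53C35

**Keywords:** Hadamard manifold; maximal element; equilibrium problem; coercivity; convex hull; symmetric space

## 1 Introduction

Let $E$ be a set and $f:E\times E\to\mathbb R$ a bifunction. A point $\hat x$ with $f(\hat x,y)\ge0$ for all $y\in E$ solves the scalar equilibrium problem (for short, SEP). On a compact convex set, solutions are provided by Fan's minimax inequality [1]. Without compactness one needs a coercivity condition. A standard one in KKM theory (see Park [2]) asks for a compact set $K$ with the following property: *every finite set* lies in a compact convex set on which the restricted problem has no solution outside $K$.

Existence results in Hadamard manifolds were obtained by Colao et al. [3], Yang and Pu [4], and Batista et al. [5]. Kristály et al. [6] showed that some convexity identities used in the early literature hold only in the flat case. Lu and Wang [7] then proved a maximal element theorem in arbitrary Hadamard manifolds under the above coercivity condition. From it they derived the solvability of the abstract generalized vector quasi-equilibrium problem (for short, AGVQEP) and of SEP.

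Our purpose is to decide when "every finite set" can be replaced in these results by "every set with at most $k$ points". The answer is governed by the hull number $h(E)$, the least $k$ such that every compact set lies in the convex hull of $k$ points. A short fixed point argument shows that $k\ge h(E)$ is sufficient. Our main result is the matching lower bound: in *every* Hadamard manifold of dimension at least three, each $k<h(E)$ admits a counterexample. Thus, for $n\ge3$, exactly $n+1$ points are needed in $\mathbb R^n$, and no finite number is enough in hyperbolic $n$-space. We know of no earlier lower bound of this kind, even in $\mathbb R^n$.

Convex hulls of finite sets are thin in pinched negative curvature [8, 9], but in general they are hard to control; see Lytchak and Petrunin [10] and, for non-locally compact spaces, Goodwin [11]. We determine $h(E)$ for all symmetric Hadamard manifolds. The closest earlier work here is that of Kleiner and Leeb [12] on convex sets invariant under a Zariski dense group, and their rigidity theorem is an essential tool in our proof.

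Section 2 collects definitions and auxiliary results. Section 3 proves the existence theorems, and Section 4 constructs the counterexample. Section 5 computes hull numbers, and Section 6 concludes.

## 2 Preliminaries

Throughout, $E$ is a smooth Hadamard manifold of finite dimension $n$, and $SE$ is its unit tangent bundle. We fix $o\in E$ and put $r(x)=d(o,x)$ and $B_R=\{r\le R\}$. Convexity always means geodesic convexity.

Let $A\subseteq E$ be nonempty, closed and convex. The nearest point projection $\pi_A$ is continuous, the distance function $d_A$ is convex, and $d_A^2$ is $C^1$ with gradient $-2\exp_x^{-1}\pi_A(x)$. If $x\notin A$, then $d_A$ grows with unit speed along the prolongation of the geodesic from $\pi_A(x)$ through $x$.

**Definition 2.1** ([7]) A mapping $G:E\rightrightarrows E$ is of class $\mathcal H_E$ iff, for every $x\in E$, the set $G(x)$ is convex, $x\notin G(x)$, and $G(x)\ne\emptyset$ implies $x\in\operatorname{int}G^{-1}(y)$ for some $y$.

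This is equivalent to Definition 2.9 of [7], where the auxiliary mapping may always be taken to be $G$.

**Definition 2.2** Let $K\subseteq E$ be nonempty and compact. A compact convex set $L$ is a *coercivity set* for $G$ and $K$ iff
$$L\setminus K\subseteq\bigcup_{y\in L}\operatorname{int}_L\big(G^{-1}(y)\cap L\big).$$
For a positive integer $k$, the mapping $G$ is *$k$-coercive* with respect to $K$ iff every set with at most $k$ points lies in a coercivity set.

Condition (i)$_1$ of Lemma 2.5 of [7] says that $G$ is $k$-coercive with respect to $K$ for every $k$.

**Definition 2.3** The *hull number* $h(E)$ is the least $k$ such that every compact subset of $E$ lies in $\operatorname{conv}N$ for some $N$ with $|N|\le k$. We put $h(E)=\infty$ if there is no such $k$.

The first lemma is classical (compare [13]).

**Lemma 2.1** *(a) If $A\subseteq E$ is convex, then $\operatorname{int}\operatorname{cl}A\subseteq A$.*

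*(b) If $A_1\subseteq A_2\subseteq\cdots$ are convex and have dense union, then every compact set lies in $\operatorname{int}A_j$ for large $j$.*

*Proof* (a) Let $x\in\operatorname{int}\operatorname{cl}A$. Choose an embedded submanifold $M\subseteq A$ of largest dimension and a point $p\in M$. If $\dim M<n$, there is $q\in A\setminus\exp_p(T_pM)$. The map $(z,s)\mapsto\exp_z(s\exp_z^{-1}q)$ is then an immersion near $(p,0)$ and sends $M\times(0,1)$ into $A$, contrary to the choice of $M$. So $\operatorname{int}A\ne\emptyset$.

Consider the points $z$ such that the geodesic from $z$ through $x$ later meets $\operatorname{int}A$. They form an open set accumulating at $x$. This set meets $A$, and hence $x\in A$.

(b) By Dini's theorem, $d_{A_j}\le1$ on $B_{R+2}$ for large $j$. The prolongation property gives $B_{R+1}\subseteq\operatorname{cl}A_j$, and (a) applies. □

**Lemma 2.2** ([3], proof of Lemma 3.1) *For $y_0,\dots,y_m\in E$ there is a continuous map $\xi$ from the standard $m$-simplex into $E$ with $\xi(\lambda)\in\operatorname{conv}\{y_i:\lambda_i>0\}$.*

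Let $\mathbb S$ be the unit sphere of $T_oE$. A continuous tangent field with compact zero set on an open subset of $\mathbb S$ has an integer index. The index is additive, and it is invariant under homotopies with compact zero set. We need Hopf's cancellation theorem.

**Lemma 2.3** (see [14], Chapter 5) *Let $n\ge3$, let $U\subseteq\mathbb S$ be open and connected, and let $p\in U$. A continuous tangent field on $U$ with compact zero set can be changed on a compact subset of $U$ so that it has no zero other than $p$. If its index is $0$, all zeros can be removed in this way.*

The next lemma consists of consequences of the coarea formula [15] and of dimension theory [16, Theorems IV 4 and VII 2]. Here *null* means of $(n-2)$-dimensional Hausdorff measure zero.

**Lemma 2.4** *Let $n\ge3$.*

*(a) If $u$ is a $C^1$ function on a compact $C^1$ hypersurface of $E$, then for almost every $t$ its critical points in $u^{-1}(t)$ form a null set.*

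*(b) Removing a closed null set from a connected open subset of $\mathbb S$ leaves it connected.*

**Lemma 2.5** *There is a continuous $\varphi:E\to\mathbb R$ which is nonconstant on every nonconstant $C^1$ curve.*

*Proof* Take $0<\alpha_1<\dots<\alpha_n<1$. There are Weierstrass functions $w_i$ that are $\alpha_i$-Hölder and have oscillation at least $c\delta^{\alpha_i}$ on every interval of small length $\delta$ [17, Example 11.3]. In global coordinates put $\varphi(x)=\sum_i w_i(x_i)$.

Given a curve, let $x_i$ be its first nonconstant coordinate. Take a parameter interval of length $\delta$ around a point where $x_i'\ne0$. There the $i$th term oscillates by at least $c'\delta^{\alpha_i}$, and the other terms by $o(\delta^{\alpha_i})$. □

**Lemma 2.6** (Kamke; see [18]) *A smooth foliation of the plane has, on each bounded open set, a $C^1$ first integral without critical points.*

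**Lemma 2.7** ([8]; [9], Section 2.5) *Suppose that the sectional curvature of $E$ lies between two negative constants. Then there is $c>0$ such that the convex hull of any finite set lies within distance $c$ of the union of the segments joining its points.*

By a *subspace* of $E$ we mean a connected complete totally geodesic submanifold. A *rank-one factor* of a symmetric space is an irreducible non-Euclidean de Rham factor of rank one. The boundary at infinity is denoted by $\partial_\infty$.

**Lemma 2.8** (Kleiner and Leeb) *Let $E$ be symmetric without rank-one factors, and let $A\subseteq E$ be closed and convex. Suppose that $\partial_\infty A$ contains the boundary of a maximal flat and is not contained in the boundary of a proper subspace. Then $A=E$.*

Indeed, $\partial_\infty A$ is closed in the cone topology, is convex in the Tits metric [12, Lemma 2.3], and contains an apartment. It is therefore a top dimensional subbuilding [19, Proposition 3.10.3], and it equals $\partial_\infty E$ by [12, Theorem 3.1].

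## 3 Equilibrium problems under k-point coercivity

In this section we prove the existence results. The first uses the familiar boundary argument of Rothe's fixed point theorem.

**Theorem 3.1** *Let $G$ be of class $\mathcal H_E$ and $k$-coercive with respect to $K$, where $k\ge h(E)$. Then $G(\hat x)=\emptyset$ for some $\hat x\in K$.*

*Proof* Since $k\ge h(E)$, there is a coercivity set $L$ with $K\subseteq\operatorname{int}L$. Suppose that $G$ has nonempty values on $K$. Then $L$ has a finite cover by relatively open sets $O_i\subseteq G^{-1}(y_i)$ such that, for each $i$, either $y_i\in L$ or $O_i\subseteq\operatorname{int}L$.

Let $\beta=(\beta_i)$ be a subordinate partition of unity, and take $\xi$ from Lemma 2.2. By Brouwer's theorem, $\beta\circ\pi_L\circ\xi$ has a fixed point $\lambda$. Put $y=\xi(\lambda)$ and $x=\pi_L(y)$. Then
$$y\in\operatorname{conv}\{y_i:x\in O_i\}\subseteq G(x).$$
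If $y\notin L$, then $x\in\partial L$, so all these $y_i$ lie in $L$ and $y\in L$ after all. Hence $x=y\in G(x)$, a contradiction. □

Let $W$ be a nonempty set, and let $H:E\rightrightarrows E$, $C:E\rightrightarrows W$ and $\psi:E\times E\rightrightarrows W$. A solution of AGVQEP is a point $\hat x\in H(\hat x)$ with $\psi(\hat x,y)\not\subseteq C(\hat x)$ for all $y\in H(\hat x)$. Put $E^*=\{x:x\notin H(x)\}$ and $M_y=\{x\in H^{-1}(y):\psi(x,y)\subseteq C(x)\}$.

**Corollary 3.1** *Let $K$ be nonempty and compact, and let $k\ge h(E)$. Assume that*

*(i) $H$ has nonempty convex values, and the sets $H^{-1}(y)$ and $E^*$ are open;*

*(ii) for each $x$, the set $\{y:\psi(x,y)\subseteq C(x)\}$ is convex and does not contain $x$;*

*(iii) $\bigcup_yM_y=\bigcup_y\operatorname{int}M_y$;*

*(iv) every set with at most $k$ points lies in a compact convex set $L$ with*
$$L\setminus K\subseteq\bigcup_{y\in L}\operatorname{int}\big((E^*\cap H^{-1}(y))\cup M_y\big).$$

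*Then AGVQEP has a solution in $K$.*

*Proof* As in [7], define $G$ by $G^{-1}(y)=(E^*\cap H^{-1}(y))\cup M_y$. Thus $G(x)=H(x)$ on $E^*$, and $G(x)=\{y\in H(x):\psi(x,y)\subseteq C(x)\}$ elsewhere. By (i)–(iii), $G$ is of class $\mathcal H_E$, and by (iv) it is $k$-coercive. A point with $G(\hat x)=\emptyset$ solves AGVQEP. □

**Remark 3.1** When $h(E)<\infty$, these results improve Lemma 2.5 and Theorem 3.1 of [7], because only sets of bounded size have to be tested.

Surfaces behave differently. They satisfy $h(E)\ge3$, since the hull of two points is a segment, and yet two points are enough.

**Theorem 3.2** *If $n=2$, the conclusion of Theorem 3.1 holds for $k=2$.*

*Proof* Suppose not. Since every point lies in a coercivity set, $G$ has nonempty values on all of $E$. Take a closed ball $K'$ with $K\subseteq\operatorname{int}K'$ and a closed geodesic polygon that misses $K'$ and winds once around it. The edges of the polygon lie in finitely many coercivity sets $L_j$. Choose $R$ so that these sets and $K'$ lie in $\operatorname{int}B_{R-1}$.

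There are finitely many compact sets $F_i\subseteq G^{-1}(y_i)$ which cover $B_R$, and such that each $x\in L_j\setminus\operatorname{int}K'$ lies in some $F_i$ with $y_i\in L_j$. The directions from $x$ to $G(x)$ form a connected subset of a circle without an antipodal pair. So the vectors $\exp_x^{-1}y_i$ with $x\in F_i$ lie in an open half-plane. A partition of unity gives a smooth nonvanishing field $\omega$ on $\operatorname{int}B_R$ with $\langle\omega(x),\exp_x^{-1}y_i\rangle>0$ for $x\in F_i$.

Apply Lemma 2.6 to the foliation orthogonal to $\omega$. We obtain a function on $\operatorname{int}B_{R-1}$ whose gradient is a positive multiple of $\omega$. Its maximum over each $L_j$ is attained in $K'$. It therefore has a local maximum inside the polygon, which is impossible. □

## 4 A k-coercive scalar equilibrium problem without solutions

In this section we prove that the bound $k\ge h(E)$ cannot be lowered when $n\ge3$.

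**Theorem 4.1** *Let $n\ge3$ and $1\le k<h(E)$. There are a closed ball $K$ and an upper semicontinuous $f:E\times E\to\mathbb R$ such that*

*(i) $f(x,x)=0$ and $f(x,\cdot)$ is strongly convex for every $x$;*

*(ii) every set with at most $k$ points lies in the interior of a compact convex set $L$ with $L\setminus K\subseteq\bigcup_{y\in L}\{x:f(x,y)<0\}$;*

*(iii) SEP has no solution in $E$.*

We shall prescribe directions in which $f(x,\cdot)$ decreases at $x$. A convex body becomes a coercivity set once we add inward directions along its boundary outside $K$. This has to be done for infinitely many bodies whose boundaries accumulate, while the directions at each point stay in a half-space. We therefore add the directions in a way that keeps many other bodies available.

### 4.1 Convex bodies and systems of directions

Choose $a>0$ such that $B_a$ lies in no convex hull of $k$ points, and put $K=B_{a+6}$. Let $\mathcal T$ be the set of functions $u=d_A^2$, where $A$ is closed and convex, $o\in A$, and $\max_{B_{a+4}}d_A\ge3$. By Blaschke selection, $\mathcal T$ is compact under locally uniform convergence. Since nearest points are unique, they converge too. So convergence in $\mathcal T$ is $C^1$ convergence on compact sets.

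*Every set $N$ with $1\le|N|\le k$ lies in the zero set of some $u\in\mathcal T$.* To see this, let $A_0=\operatorname{cl}\operatorname{conv}N$ and $A=\{d_{A_0}\le d_{A_0}(o)\}$. If $o\in A_0$, then $A=A_0$ misses a point of $B_{a+1}$ by Lemma 2.1. If $o\notin A_0$, then $o\in\partial A$, and again $A$ misses a point of $B_{a+1}$. The prolongation property gives $d_A^2\in\mathcal T$.

For $u\in\mathcal T$, $t\in(1,2)$ and $R\ge a+6$, put
$$\Phi=u+\max(r-R,0)^2,\qquad L(u,t,R)=\{\Phi\le t\},\qquad S(u,t,R)=\{\Phi=t\}.$$
The function $\Phi$ is convex and $C^1$. So $L(u,t,R)$ is a compact convex set with boundary $S=S(u,t,R)$, and $1<r<R+2$ on $S$.

Let $X=r\nabla r$. On $S$, convexity gives $d\Phi(X)\ge t>1$, while the part of $\nabla\Phi$ orthogonal to $X$ has norm at most $2\sqrt u<3$. Hence $\|\nabla\Phi\|\le4\,d\Phi(X)$, and the outer unit normal $\nu$ satisfies
$$\langle\nu,X\rangle\ge\tfrac14.\tag{4.1}$$
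Thus $S$ is the radial graph of a $C^1$ function $r_S$ on $\mathbb S$, which depends continuously on $(u,t,R)$ in the $C^1$ norm. When comparing several such surfaces, we transfer their subsets and tangent fields to $\mathbb S$ by radial projection.

**Definition 4.1** A *system* is a closed set $P\subseteq SE$ whose fibers $P(x)$ are nonempty and lie in open hemispheres. A *supporting field* of $P$ is a continuous vector field $\omega$ with $\langle\omega(x),v\rangle>0$ for all $x$ and all $v\in P(x)$.

The supporting fields form a convex set. By partitions of unity they exist, and one given on a closed subset of $E$ extends to $E$. For a surface $S$ as above, put
$$O(P,S)=\{x\in S:\langle\nu(x),v\rangle>0\text{ for all }v\in P(x)\},$$
$$Z(\omega,S)=\{x\in S:\omega(x)\in(0,\infty)\nu(x)\}.$$
The set $O(P,S)$ is open in $S$. The set $Z(\omega,S)$ is a compact subset of it, and it is exactly the zero set in $O(P,S)$ of the tangential part $\omega^\top$. For a component $U$ of $O(P,S)$, let $\operatorname{ind}U$ be the index of $\omega^\top$ on $U$. By linear homotopy, it does not depend on the supporting field.

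We call $S$ *compatible* with $P$ iff $Z(\omega,S)\subseteq\operatorname{int}K$ for some supporting field $\omega$.

**Lemma 4.1** *$S$ is compatible with $P$ iff $\operatorname{ind}U=0$ for every component $U$ of $O(P,S)$ that misses $\operatorname{int}K$.*

*Proof* Necessity is clear. For sufficiency, take any supporting field $\omega$. Only finitely many components meet $Z(\omega,S)$. By Lemma 2.3 there is a tangent field $Y$ on $S$, equal to $\omega^\top$ outside a compact set $F\subseteq O(P,S)$, whose zeros in $O(P,S)$ lie in $\operatorname{int}K$.

Let $\beta:S\to[0,1]$ be continuous, equal to $1$ on $F$, and supported in $O(P,S)$. For large $c$, the field $Y+(\langle\omega,\nu\rangle+c\beta)\nu$ supports $P$ over $F$. Off $F$ it equals $\omega+c\beta\nu$, which also supports $P$. Extend it to a supporting field on $E$. □

We now define an initial system. Identify $E$ with $T_oE$ by $\exp_o$, so that $X$ is the position field. Fix a unit vector $e\in T_oE$, regarded also as a constant field. Let $D$ be a closed circular cone around the ray $\{-se:s\ge0\}$, so narrow that $e\notin D$ and $D\cap K$ contains no Riemannian ball of radius $1$. Each $u\in\mathcal T$ is then at least $4$ at some point of $B_{a+5}\setminus D$. Hence every $S(u,t,R)$ meets $(\operatorname{int}K)\setminus D$.

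Choose a continuous $\lambda\ge0$ on $E$ which vanishes outside $D\cup B_1$ and satisfies $\lambda(-se)>s$ for $s\ge0$. Let $P_0$ consist of the directions of
$$X+\lambda e\quad\text{on }E,\qquad\qquad -X+\frac{e}{5\|e\|_x}\quad\text{on }D.$$
The first field never vanishes. On the axis of $D$ both are positive multiples of $e$, and elsewhere in $D$ they are linearly independent. So $P_0$ is a system. By (4.1),
$$O(P_0,S)=S\setminus D.\tag{4.2}$$
This set is connected and meets $\operatorname{int}K$. Therefore every $S(u,t,R)$ is compatible with $P_0$.

A number $R_*\ge a+6$ is a *radius* of a system $P$ iff $P(x)=P_0(x)$ whenever $r(x)\ge R_*$.

**Lemma 4.2** *If $R_*$ is a radius of $P$, then the compatibility of $S(u,t,R)$ with $P$ does not depend on $R\ge R_*$.*

*Proof* The part of $S$ in $B_{R_*}$ and its normals do not depend on $R$. Outside $B_{R_*}$ we can use (4.2). So the radial projections of $O(P,S)$ and of $S\cap\operatorname{int}K$ do not depend on $R$. For a fixed supporting field, varying $R$ over a compact interval gives a homotopy of tangent fields with compact zero set in each component. The indices are therefore constant, and Lemma 4.1 applies. □

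For such $P$, let $I(P,u)$ be the open set of those $t\in(1,2)$ for which $S(u,t,R)$ is compatible with $P$ when $R\ge R_*$.

**Definition 4.2** A system $P$ is *admissible* iff it has a radius and $I(P,u)$ has Lebesgue measure greater than $1/2$ for every $u\in\mathcal T$.

In particular, $P_0$ is admissible.

### 4.2 Enlarging an admissible system

**Lemma 4.3** *Let $P$ be admissible, and let $P^1,P^2,\dots$ be systems with a common radius. Suppose that, whenever $u_m\to u$ in $\mathcal T$, almost every $t\in I(P,u)$ lies in $I(P^m,u_m)$ for all large $m$. Then some $P^m$ is admissible.*

*Proof* Otherwise choose $u_m$ with $|I(P^m,u_m)|\le1/2$. A subsequence converges to some $u\in\mathcal T$; replace the other terms by $u$. Fatou's lemma along the subsequence gives $|I(P,u)|\le1/2$, a contradiction. □

**Lemma 4.4** *Let $P$ be admissible and let $B$ be a closed ball. There is an admissible $P'\supseteq P$ whose interior contains $P|_B$.*

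*Proof* Let $P^m$ be the union of $P$ and the closed $1/m$-neighborhood of $P|_B$ in $SE$. Each supporting field $\omega$ of $P$ supports $P^m$ for large $m$. In particular, $P^m$ is then a system. If $Z(\omega,S(u,t,R))\subseteq\operatorname{int}K$ and $u_m\to u$, the same inclusion holds with $u_m$ in place of $u$ for large $m$. Now apply Lemma 4.3. □

The next lemma is the main step. The new inward directions will oscillate rapidly, so that they cannot cut the sets $O(P,S)$ of later surfaces in an essential way. The use of rapidly traversed loops is borrowed from convex integration [20].

**Lemma 4.5** *Let $P$ be admissible, and let $\Sigma=S(u_0,t_0,R_0)$ be compatible with $P$, with outer unit normal $\mu$. There is an admissible $P'\supseteq P$ which contains, at each point of $\Sigma_0=\Sigma\setminus\operatorname{int}K$, a vector $v$ with $\langle v,\mu\rangle<0$.*

*Proof* We may assume $\Sigma_0\ne\emptyset$. Fix a radius $R$ of $P$ with $\Sigma\subseteq\operatorname{int}B_R$.

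*Step 1. The candidates.* Choose a unit supporting field $\omega$ of $P$ with $\omega\ne\mu$ on $\Sigma_0$, and put $V_0=(\omega-\mu)/\|\omega-\mu\|$ there. Then $\langle V_0,\mu\rangle<0<\langle V_0,\omega\rangle$. Choose $\eta>0$ such that
$$\langle\omega,V_0\rangle>\eta\ \text{ on }\Sigma_0,\qquad\langle\omega,v\rangle>\eta\ \text{ for }v\in P|_{B_{R+2}}.\tag{4.3}$$
For $x\in\Sigma_0$, consider the open cone
$$J_x=\{v\in T_xE:\langle v,\mu\rangle<0,\ \langle v,\omega\rangle>-\eta\|v\|\}.$$
If $v\in J_x$, then $\omega+\eta v/\|v\|$ has positive inner product with $v$ and $V_0(x)$, and hence with the whole segment between them. So this segment lies in $J_x$.

Let $\mathcal V$ be the space of continuous unit fields $V$ along $\Sigma_0$ with $V(x)\in J_x$, equipped with the uniform metric. By the segment property, $\mathcal V$ is path connected. Every unit vector of $J_x$ is a value of a member of $\mathcal V$: extend it locally, interpolate with $V_0$, and normalize. Choose a dense sequence $Y_1,Y_2,\dots$ in $\mathcal V$. We claim that
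$$\text{for }x\in\Sigma_0\text{ and each unit }w\ne\pm\mu(x),\text{ some }j\text{ satisfies }\langle Y_j(x),w\rangle>0.\tag{4.4}$$
Indeed, since $n\ge3$, there is $\omega'$ outside the span of $w$ and $\mu(x)$ with $\|\omega'-\omega(x)\|<\eta$. Some vector has positive inner product with each of $\omega'$, $w$ and $-\mu(x)$. It belongs to $J_x$, and (4.4) follows.

Let $\ell_m:\mathbb R/\mathbb Z\to\mathcal V$ be a loop through $Y_1,\dots,Y_m$. With $\varphi$ from Lemma 2.5, put
$$V_m(x)=\ell_m\big(m\varphi(x)\big)(x),\qquad P^m=P\cup V_m(\Sigma_0).$$
Extend $V_m$ to a continuous field of norm at most $1$ that vanishes outside $B_{R+2}$. By (4.3) and the definition of $J_x$, the field $\omega_m=\omega+\eta V_m$ supports $P^m$. Thus each $P^m$ is a system with radius $R$, and it suffices to verify the hypothesis of Lemma 4.3.

Let $u_m\to u$. By Lemma 2.4(a), for almost every $t\in I(P,u)$ the compact set
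$$\Theta=\{x\in\Sigma_0:u(x)=t,\ d(u|_\Sigma)(x)=0\}$$
is null. Fix such a $t$. Put $S=S(u,t,R)$ and $S_m=S(u_m,t,R)$, with normals $\nu$ and $\nu_m$, and write
$$O=O(P,S),\qquad O_m=O(P^m,S_m).$$
By (4.1), $\Theta$ is the set of points of $S\cap\Sigma_0$ where $\nu=\mu$, and $\nu=-\mu$ never occurs. Every compact subset of $O$ lies in $O(P,S_m)$ for large $m$. The set $O_m$ arises from $O(P,S_m)$ by deleting the points of $S_m\cap\Sigma_0$ where $\langle V_m,\nu_m\rangle\le0$.

*Step 2. Every $x\in O\setminus\Theta$ has an open neighborhood $\Delta$ in $\mathbb S$ such that $\Delta\cap O_m$ is connected and dense in $\Delta$ for all large $m$.*

If the point $x\in S$ is not in $\Sigma_0$, a small disc will do. Suppose $x\in\Sigma_0$. Then $S$ and $\Sigma$ are transverse at $x$, and (4.4) gives $j$ with $\langle Y_j(x),\nu(x)\rangle>0$. Choose $C^1$ coordinates $(z,\tau)\in\mathbb R^{n-2}\times\mathbb R$ on $\mathbb S$, centered at $x$, with $\tau=r_S-r_\Sigma$. Let $\Delta$ be a small coordinate box whose closure lies in $O$.

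For large $m$, the set $\Xi_m=\{r_{S_m}=r_\Sigma\}\cap\Delta$ is the graph of a continuous function of $z$, and these functions tend uniformly to $0$. The two sides of $\Xi_m$ in $\Delta$ are connected and lie in $O_m$. So it is enough to find one point of $\Xi_m$ in $O_m$.

Regard $\Xi_m$ as a subset of $\Sigma$. Any of its points outside $\Sigma_0$ will do, so assume $\Xi_m\subseteq\Sigma_0$. For a small enough box and large $m$, we have $\langle Y_j,\nu_m\rangle>0$ on $\Xi_m$. The limit disc $\{\tau=0\}$ has dimension $n-2\ge1$, so $\varphi$ is nonconstant on it. Hence $\varphi(\Xi_m)$ contains an interval whose length is positive and independent of $m$. For large $m$, the function $m\varphi$ therefore runs through a full period on $\Xi_m$. Thus $V_m=Y_j$ at some point of $\Xi_m$, and this point belongs to $O_m$.

*Step 3. The indices.* Let $Q$ be the compact set of those $x\in S$ for which $\|\omega(x)-c\nu(x)\|\le\eta$ for some $c\ge0$. By (4.3), at such a point $\nu$ has positive inner product with $P(x)$, and also with $V_0(x)$ if $x\in\Sigma_0$. Hence $Q\subseteq O\setminus\Theta$.

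Let $U_1,\dots,U_l$ be the components of $O$ that meet $Q$. By Lemma 2.4(b), each $U_i\setminus\Theta$ is connected. Choose a connected open set $U_i'\supseteq Q\cap U_i$ with compact closure in $U_i\setminus\Theta$. If $U_i$ meets $\operatorname{int}K$, let $U_i'$ also contain a point $p_i\in S\cap\operatorname{int}K$.

Cover $\operatorname{cl}U_i'$ by finitely many neighborhoods from Step 2. For large $m$, any two of them that overlap share a point of $O_m$. Consequently, *$U_i'\cap O_m$ is nonempty and lies in a single component of $O_m$.* If $p_i$ was chosen, this component meets $\operatorname{int}K$, because it contains the point of $S_m$ in the direction of $p_i$.

For $0\le s\le1$, the field $\omega+s\eta V_m$ supports $P$ and is within $\eta$ of $\omega$. By compactness, for large $m$ all the sets $Z(\omega+s\eta V_m,S_m)$ lie in $\bigcup_iU_i'$. Also $\operatorname{cl}U_i'\subseteq O(P,S_m)$, so the parts of these fields tangent to $S_m$ do not vanish on $\partial U_i'$. Thus $\omega_m$ and $\omega$, projected to $S_m$, have the same index over $U_i'$. Since $S_m\to S$ in $C^1$ and $Z(\omega,S)\subseteq Q$, this index equals $\operatorname{ind}U_i$ for large $m$.

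Now let $U$ be a component of $O_m$ that misses $\operatorname{int}K$. Its index is the sum of $\operatorname{ind}U_i$ over those $i$ with $U_i'\cap O_m\subseteq U$. Each such $U_i$ misses $\operatorname{int}K$, so it has index $0$ because $t\in I(P,u)$. By Lemma 4.1, $t\in I(P^m,u_m)$ for all large $m$, as required. □

### 4.3 The bifunction

*Proof of Theorem 4.1* Let $(N_j)$ be a dense sequence in $E^k$, and choose $u_j\in\mathcal T$ vanishing on $N_j$. We construct admissible systems $P_0\subseteq P_1\subseteq\cdots$.

Given $P_{j-1}$, choose $t_j\in I(P_{j-1},u_j)$. Choose a radius $R_j\ge j$ of $P_{j-1}$ such that $B_{R_j}$ contains the $1$-neighborhood of $N_j$. This neighborhood then lies in the interior of $L_j=L(u_j,t_j,R_j)$. Apply Lemma 4.5 to $\partial L_j$, and then Lemma 4.4 to $B_{R_j+2}$. Call the resulting system $P_j$.

Every set with at most $k$ points lies in some $\operatorname{int}L_j$. The open set $\mathcal P=\bigcup_j\operatorname{int}P_j$ has nonempty fibers, and it contains a strictly inward vector at each point of each $\partial L_j\setminus K$. Put
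$$\Omega(x)=\{\omega\in T_xE:\|\omega\|=1,\ \langle\omega,v\rangle\ge0\text{ for all }v\in\mathcal P(x)\}.$$
This set is nonempty by compactness, since each of the increasing sets $P_j(x)$ lies in a hemisphere. Because $\mathcal P$ is open, $\Omega$ has closed graph, and $\langle\omega,v\rangle>0$ for all $\omega\in\Omega(x)$ and $v\in\mathcal P(x)$. Define
$$f(x,y)=\max_{\omega\in\Omega(x)}d(y,\exp_x\omega)^2-1.$$
Then $f$ is upper semicontinuous and satisfies (i).

For a unit vector $v\in T_xE$ we have, uniformly in $\omega$,
$$d(\exp_xsv,\exp_x\omega)^2=1-2s\langle v,\omega\rangle+O(s^2).$$
So $f(x,\exp_xsv)<0$ whenever $v\in\mathcal P(x)$ and $s>0$ is small. This proves (iii).

Finally, let $x\in L_j\setminus K$. Take any $v\in\mathcal P(x)$ if $x$ is an interior point of $L_j$, and a strictly inward one otherwise. Then $\exp_xsv\in L_j$ for small $s>0$, which proves (ii). □

**Corollary 4.1** *Let $n\ge3$ and let $k$ be a positive integer. The following statements are equivalent:*

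*(a) $k\ge h(E)$;*

*(b) every mapping of class $\mathcal H_E$ that is $k$-coercive with respect to some $K$ has an empty value;*

*(c) every AGVQEP satisfying (i)–(iv) of Corollary 3.1 for some compact $K$ has a solution.*

*Proof* Theorem 3.1 gives (a)⇒(b), and the proof of Corollary 3.1 gives (b)⇒(c). If (a) fails, take $f$ from Theorem 4.1 and put $H\equiv E$, $W=\mathbb R$, $C\equiv(-\infty,0)$ and $\psi=\{f\}$. The sets $M_y$ are open, so (i)–(iv) hold and (c) fails. □

**Remark 4.1** Theorem 4.1 limits improvements of the results of [7] in two respects: (a) the obstruction already occurs for scalar problems without constraints; (b) it persists when $G(x)=\{y:f(x,y)<0\}$ has an open graph and $f(x,\cdot)$ is strongly convex. By Theorem 3.2, the assumption $n\ge3$ cannot be dropped.

## 5 Hull numbers of symmetric Hadamard manifolds

In this section we evaluate the threshold in Corollary 4.1. Let $s(E)$ be the least number of points that lie in no proper subspace. Clearly $s(E)\le n+1$ and $s(E)\le h(E)$.

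**Theorem 5.1** *(a) If $E$, or a Riemannian factor of $E$, has dimension at least two and curvature between two negative constants, then $h(E)=\infty$. In particular, this holds for symmetric spaces with a rank-one factor.*

*(b) If $E$ is symmetric without rank-one factors, then $h(E)=s(E)$. Moreover, $E$ is the convex hull of $s(E)$ geodesic rays issuing from $o$.*

*Proof* (a) Projection to a factor maps $\operatorname{conv}N$ into the hull of the projection of $N$. So we may assume that $E$ itself is pinched. By Lemma 2.7, for $|N|\le k$ the volume of $B_R\cap\operatorname{cl}\operatorname{conv}N$ is $O(k^2R)$ as $R\to\infty$, uniformly in $N$. The volume of $B_R$ grows exponentially.

(b) The flat case is elementary. Otherwise $k=s(E)\ge3$. We use the standard structure theory [21]. Let $\mathsf G$ be the transvection group, with Lie algebra $\mathfrak g=[\mathfrak p,\mathfrak p]\oplus\mathfrak p$ and Cartan involution $\theta$ at $o$. Subspaces through $o$ correspond to Lie triple systems in $\mathfrak p$.

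Let $\mathfrak a=\mathbb R^d\oplus\mathfrak a_1$ be maximal abelian in $\mathfrak p$, where $\mathbb R^d$ is the Euclidean factor and $\mathfrak a_1$ is spanned by the roots. Projection to $\mathbb R^d$ shows that $d\le k-1$. Fix an open Weyl chamber $\mathfrak a^+$. Let $\mathfrak n$ be the sum of the positive root spaces, $\mathsf P$ the corresponding minimal parabolic subgroup, and $w_0$ the longest element of the Weyl group. The sum $\rho$ of the positive roots lies in $\mathfrak a^+$, and $w_0\rho=-\rho$.

For $g\in\mathsf G$ and $0\ne v\in\mathfrak a$, let $g[v]$ be the endpoint of the ray $t\mapsto g\exp(tv)o$. If $v\in\mathfrak a^+$, it depends only on $v$ and the flag $c=g\mathsf P$, and we write $c[v]$. Two flags are *opposite* iff they have the form $g\mathsf P$ and $gw_0\mathsf P$. The flags opposite to a given one form an open dense set.

*Step 1. Choice of the rays.* Put $c_1=\mathsf P$ and $c_i=\exp(Y_i)w_0\mathsf P$ for $2\le i\le k$, where $Y_2=0$ and $Y_3,\dots,Y_k\in\mathfrak n$. We choose these vectors so that

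- (α) the flags $c_i$ are pairwise opposite, and $c_3$ is opposite to $w\mathsf P$ for every $w$ in the Weyl group;
- (β) $\mathfrak a$, the $Y_i$ and the $\theta Y_i$ generate $\mathfrak g$.

Condition (α) is dense, since $Y\mapsto\exp(Y)w_0\mathsf P$ is an open embedding. Condition (β) is open, and it can be satisfied. Indeed, take $k$ points in no proper subspace and move them to $o,\exp(X_2)o,\dots,\exp(X_k)o$ with $X_i\in\mathfrak p$ and $X_2\in\mathfrak a$. Write $X_i\in\mathfrak a+Y_i-\theta Y_i$. The algebra generated in (β) meets $\mathfrak p$ in a Lie triple system containing all $X_i$, so it contains $\mathfrak p$ and equals $\mathfrak g$.

Next choose $z_1,\dots,z_k\in\mathfrak a$ with sum $0$. Since $k\ge\max(3,d+1)$, a generic choice has two properties. The Euclidean components of the $z_i$ span $\mathbb R^d$. And, with $z=z_1+w_0z_2$, no point of the line $z+\mathbb R\rho$ lies on two different walls.

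For small $\varepsilon>0$, let $A_\varepsilon$ be the closed convex hull of the rays from $o$ to the $k$ points $c_i[\rho+\varepsilon z_i]$.

*Step 2. The boundary of $A_\varepsilon$ contains apartments.* Put
$$\Gamma_\varepsilon(g)=\{0\}\cup\{v\in\mathfrak a\setminus\{0\}:g[v]\in\partial_\infty A_\varepsilon\}.$$
This is the recession cone of the convex function $v\mapsto d_{A_\varepsilon}(g\exp(v)o)$, so it is a convex cone. Let $\Gamma(g)$ be the convex cone of all limits $\lim_{\varepsilon\to0}v_\varepsilon$ with $v_\varepsilon\in\Gamma_\varepsilon(g)$. Then $\Gamma(gw)=w^{-1}\Gamma(g)$, and $\Gamma^+(g\mathsf P):=\Gamma(g)\cap\mathfrak a^+$ depends only on the flag.

For $i\ne j$ choose $g_{ij}$ with $g_{ij}\mathsf P=c_i$ and $g_{ij}w_0\mathsf P=c_j$. We take $g_{1j}=\exp Y_j$, and $g_{ji}=g_{ij}w_0$ for $i<j$. The cone $\Gamma_\varepsilon(g_{ij})$ contains $\rho+\varepsilon z_i$ and $-\rho+\varepsilon w_0z_j$. Hence
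$$\pm\rho,\quad z_i+w_0z_j\ \in\ \Gamma(g_{ij}).\tag{5.1}$$
It follows that $\Gamma(g_{ij})=\Gamma^+(c_i)+\mathbb R\rho$ is independent of $j$. Call it $\Gamma_i$. We have $\Gamma_j=w_0\Gamma_i$ for all $i\ne j$. Since $k\ge3$, all $\Gamma_i$ equal a single cone $\Gamma$, and $w_0\Gamma=\Gamma$.

For a regular vector $v$, let $v^+$ be its Weyl conjugate in $\mathfrak a^+$. We claim that $v\in\Gamma$ implies $v^+\in\Gamma$. Write $v=wv^+$. Since $g_{12}=1$, we have $v^+\in\Gamma^+(w\mathsf P)$. By (α) there is $g$ with $g\mathsf P=c_3$ and $gw_0\mathsf P=w\mathsf P$. Then $\Gamma(g)$ contains $\rho$ and $w_0v^+$, so $w_0v^++s\rho\in\Gamma^+(c_3)\subseteq\Gamma$ for large $s$. As $-\rho\in\Gamma=w_0\Gamma$, the claim follows.

Consider the linear space $\Lambda=\Gamma\cap(-\Gamma)$. Since $-v^+=w_0(-v)^+$, it is also closed under $v\mapsto v^+$ for regular $v$. The vectors $z_i+w_0z_j$ with $i\ne j$ have sum $0$, so by (5.1) they all lie in $\Lambda$. In particular, $z+\mathbb R\rho\subseteq\Lambda$.

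This line passes from $\mathfrak a^+$ to $-\mathfrak a^+$ through chambers $\sigma_0\mathfrak a^+,\dots,\sigma_l\mathfrak a^+$, where $\sigma_0=1$, $\sigma_l=w_0$, and each $\sigma_{j-1}^{-1}\sigma_j$ is a simple reflection. For $s$ in an open interval we have $\sigma_j^{-1}(z+s\rho)\in\Lambda$. Hence $\sigma_j^{-1}\rho\in\Lambda$.

Each difference $\sigma_{j-1}^{-1}\rho-\sigma_j^{-1}\rho$ is a nonzero multiple of a simple root. These differences add up to $2\rho$, so every simple root occurs. Thus $\mathfrak a_1\subseteq\Lambda$. The space $\Lambda$ then also contains the Euclidean components of all $z_i+z_j$ with $i\ne j$, and these span $\mathbb R^d$ because $k\ge3$. So $\Gamma=\mathfrak a$.

A convex cone containing vectors close to a basis and to its negative is the whole space. We may therefore fix $\varepsilon$ such that $\Gamma_\varepsilon(g_{1i})=\mathfrak a$ for all $i\ge2$. This means that $\partial_\infty A_\varepsilon$ contains the boundaries of the maximal flats $F_i=\exp(Y_i)\exp(\mathfrak a)o$.

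*Step 3. $A_\varepsilon=E$.* Suppose that $\partial_\infty A_\varepsilon\subseteq\partial_\infty M$ for a subspace $M$. The convex function $d_M$ is bounded on every ray of $F_i$, so it is constant on $F_i$. If the constant were positive, $F_i$ and its projection to $M$ would bound a flat strip of dimension greater than the rank. Hence $F_i\subseteq M$.

Thus $M=\exp(\mathfrak p')o$ for a Lie triple system $\mathfrak p'\supseteq\mathfrak a$. The algebra $\mathfrak g'=[\mathfrak p',\mathfrak p']\oplus\mathfrak p'$ is stable under $\theta$ and $\operatorname{ad}\mathfrak a$. So $\mathfrak p'=\mathfrak a\oplus(1-\theta)\mathfrak n'$, where $\mathfrak n'=\mathfrak n\cap\mathfrak g'$. The Iwasawa diffeomorphism $(Y,v)\mapsto\exp(Y)\exp(v)o$ maps $\mathfrak n'\times\mathfrak a$ onto a closed submanifold of $M$ of full dimension, that is, onto $M$. Since $\exp(Y_i)o\in M$, we get $Y_i\in\mathfrak n'$. By (β), $M=E$. Lemma 2.8 now gives $A_\varepsilon=E$.

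*Step 4. Finite sets.* Let $\gamma_1,\dots,\gamma_k$ be the rays, and put $N_j=\{\gamma_1(j),\dots,\gamma_k(j)\}$. The sets $\operatorname{conv}(N_j\cup\{o\})$ increase and have dense union. By Lemma 2.1, any given $B_R$ lies in the interior of one of them. In particular, the convex hull of the rays is $E$.

For such a $j$, let $A=\operatorname{cl}\operatorname{conv}N_j$. If $o\notin A$, the convex set $\{d_A\le d_A(o)\}$ would contain $N_j\cup\{o\}$ and have $o$ on its boundary, which is impossible. So $o\in A$, and $B_R\subseteq\operatorname{int}A\subseteq\operatorname{conv}N_j$. Hence $h(E)\le k$. □

**Remark 5.1** Kleiner and Leeb [12] obtain an apartment at infinity from a Zariski dense group preserving the convex set. No such group is given for the hull of finitely many rays. Step 2 obtains the apartments from the position of the rays alone.

The number $s(E)$ is found by linear algebra, as the following examples show.

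**Corollary 5.1** *The least $k$ for which statements (b) and (c) of Corollary 4.1 hold is*

*(i) $n+1$ for $\mathbb R^n$ with $n\ge3$;*

*(ii) $3$ for an irreducible symmetric Hadamard manifold of rank at least two whose root spaces are one-dimensional;*

*(iii) $1+\lceil q/p\rceil$ for $SO_0(p,q)/(SO(p)\times SO(q))$ with $2\le p<q$.*

*No such $k$ exists for symmetric Hadamard manifolds of rank one and dimension at least three.*

*Proof* Only $s(E)$ in (ii) and (iii) remains to be computed. Choose $X_2\in\mathfrak a$ on which the roots take distinct values. The algebra generated by $X_2$ and $X_3,\dots,X_k\in\mathfrak p$ then contains every root component of each $X_i$. In (ii), it suffices to take one vector $X_3$ with all root components nonzero.

In (iii), the points of $E$ are the positive definite $p$-planes of $\mathbb R^{p,q}$. If $kp<p+q$, any $k$ of them span a proper nondegenerate linear subspace, so they lie in a proper subspace of $E$. Conversely, let $kp\ge p+q$, and write
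$$\mathfrak g=\mathfrak{so}(p,p)\oplus(\mathbb R^{p,p}\otimes\mathbb R^{q-p})\oplus\mathfrak{so}(q-p).$$
As in (ii), the long root components of $X_3$ can be chosen to generate $\mathfrak{so}(p,p)$. The short root components of $X_3,\dots,X_k$ supply $(k-2)p\ge q-p$ arbitrary vectors of $\mathbb R^{q-p}$, which we choose to span it. Since $\mathfrak{so}(p,p)$ acts irreducibly on $\mathbb R^{p,p}$, the generated algebra contains the first two summands, and hence $\mathfrak p$. □

## 6 Conclusions

In a Hadamard manifold of dimension at least three, the coercivity condition of Lu and Wang can be restricted to sets with at most $k$ points exactly when convex hulls of $k$ points contain arbitrarily large balls. For every smaller $k$ there is an unsolvable scalar problem that passes all the tests, whereas on surfaces two points always suffice. Among symmetric spaces of dimension at least three, a finite $k$ exists exactly when there is no rank-one factor, and its least value is then $s(E)$.
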